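# The statistical power of a subgraph pattern whose embeddings depend on the node properties

Claude

*Autonomous unpublished manuscript*

**Abstract** The $\mathbf s$ support of a subgraph pattern is the value of a linear program that weights its overlapping embeddings. Wang, Ramon and Fannes showed that $\mathbf s$ acts as a sample size when the embeddings occur independently of the node properties, and asked how this assumption could be relaxed. We remove it for all networks with independent node properties in which the occurrence and the value of an embedding are arbitrary functions of the properties of its own nodes. Such networks include graphon models of any sparsity. Suppose that the pattern has $k$ nodes and that no node can lie in more than $\Delta$ embeddings. We construct feasible weights of total at least $(1-\varepsilon)\mathbf s$. For fixed $k$ and $\varepsilon$, the weighted mean of bounded values estimates its weighted population counterpart with effective sample size of order $\mathbf s/\ln\Delta$. This gives finite-sample confidence intervals and learning guarantees from a single network, in terms of the observed support. The logarithm is necessary: every weighting that does not look at the values loses this factor in some model, even when the pattern is one edge.

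**Keywords** Graph mining · Support measure · Linear program · Variance on sample estimates · Informative sampling

## 1 Introduction

Patterns mined from a network are used to make statistical claims. A typical claim is that two authors with a common co-author collaborate with a certain probability. Its evidence consists of the embeddings of a path pattern. These embeddings overlap, so their number is not a sample size.

Overlap based support measures discount this redundancy (Vanetik et al. 2002; Calders et al. 2011). Wang et al. (2013a) introduced the measure $\mathbf s$, the largest total weight that can be given to the embeddings when each node carries weight at most one. They also gave it a statistical meaning. If the embeddings form a $k$-partite family and occur independently of the node properties, then the optimally weighted mean of observations of variance $\sigma^2$ has variance at most $\sigma^2/\mathbf s$.

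The independence assumption fits a network produced by random assignment. It fails when nodes connect *because* of their properties, as Wang et al. (2013a, Sect. 8.3.4) observe for their own co-authorship data. Relaxing it is posed as an open problem there and in Wang et al. (2013b). The difficulty is that the weights become random, and each weight may depend on the whole network.

In this paper, we solve this problem for networks with independent node properties, where the properties of a tuple of nodes decide in an arbitrary way whether it is an embedding. Let $k$ be the size of the pattern and let $\Delta$ be a deterministic bound on the number of embeddings through a node. On $n$ nodes one can always take $\Delta=n^k$. For fixed $k$ and $\varepsilon\in(0,1)$, our contributions are the following.

- We construct feasible weights of total at least $(1-\varepsilon)\mathbf s$ that depend only on the overlaps (Theorem 1). With these weights, the mean $\hat\mu$ of $[0,1]$-valued observations has mean squared error $O(\ln\Delta/\mathbb E\mathbf s)$ in every such model (Theorem 3).
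- With probability at least $1-\delta$, the error is at most $2\sqrt{\omega\hat\mu(1-\hat\mu)}+\omega$, where $\omega=O(\ln\Delta\cdot\ln(4/\delta)/\mathbf s)$ and $\mathbf s$ is the *observed* support (Corollary 1). A similar bound holds uniformly over classes of finite VC dimension (Theorem 5).
- The factor $\ln\Delta$ is optimal among all weightings that do not look at the values, including those with negative weights (Theorem 6).

The estimated quantity is a population mean taken with the same weights. It equals the usual mean under the original independence assumption. Without that assumption, the unweighted population mean cannot in general be estimated at all (Sect. 3.2).

Section 2 defines the model. Section 3 introduces weighting schemes and shows why the two obvious ones fail. Section 4 reviews related work. Section 5 constructs our weights, Sect. 6 proves their statistical properties, and Sect. 7 proves the lower bound. Section 8 comments on computation and Sect. 9 concludes.

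## 2 Preliminaries

### 2.1 Embeddings and support

Let $V$ be a finite set of nodes and $\mathcal E$ a finite set of *candidates*. Each candidate $e$ has a nonempty set of at most $k$ nodes, and we write $v\in e$ if $v$ is one of them. For a pattern with $k$ vertices, the candidates are the injective maps from its vertices to $V$.

A *sample* is a set $H\subseteq\mathcal E$, whose members we call embeddings. The *degree* of a node is the number of embeddings containing it.

**Definition 1** (*Support*; Wang et al. 2013a) The *load* of $v$ under $x\in\mathbb R^H$ is $\ell_v=\sum_{e\ni v}x_e$. The vector $x$ is *feasible* if it is nonnegative and all loads are at most 1. The support $\mathbf s=\mathbf s(H)$ is the maximum of $\sum_e x_e$ over feasible $x$.

For numbers $g=(g_e)$ we write $x(g)=\sum_{e\in H}x_eg_e$. Thus $x(1)$ is the total weight. Norms are Euclidean unless marked otherwise, and $y_+=\max(y,0)$.

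### 2.2 Network models

Each node has a random property $Z_v$ in a standard Borel space. The $Z_v$ are independent. They need not be identically distributed or observed.

**Definition 2** (*Local family*) A family $g=(g_e)_{e\in\mathcal E}$ is *local* if each $g_e$ is a measurable function of $(Z_v)_{v\in e}$.

**Definition 3** (*Model*) Let $\Delta\ge3$. A *$(k,\Delta)$-model* is a random sample $H=H(Z)=\{e:I_e=1\}$, where $I$ is a local $\{0,1\}$-valued family and all degrees are at most $\Delta$ for every value of $Z$.

Suppose that node labels are functions of $Z_v$, and that the presence and label of an edge $uv$ are functions of $(Z_u,Z_v)$. Then the embeddings of any pattern form a model. Independent noise on pairs of nodes is allowed, because it can be stored in the property of one endpoint.

The definition therefore covers graphon models of any sparsity, block models, random geometric graphs, and independent node sampling from a fixed network. A fixed set of embeddings is the case where $I$ is constant.

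### 2.3 Tools

We use the following standard facts, together with the chain rule for the relative entropy $\mathrm{KL}$.

- *Efron–Stein* (see Boucheron et al. 2013). Let $F$ be a square-integrable function of independent variables, and let $F_v$ not depend on the $v$th of them. Then $\operatorname{Var}F\le\sum_v\mathbb E(F-F_v)^2$.
- *Cramér–Rao.* For a smooth family of laws with a common finite support and Fisher information $\mathcal I(t)$, every statistic satisfies $(\frac{d}{dt}\mathbb E_tF)^2\le\mathcal I(t)\operatorname{Var}_tF$.
- *Paley–Zygmund.* If $B\ge0$ and $0<\mathbb EB^2<\infty$, then $\mathbb P(B\ge\mathbb EB/2)\ge(\mathbb EB)^2/(4\mathbb EB^2)$.
- *Sauer–Shelah.* A class of VC dimension $d$ has at most $(N+1)^d$ restrictions to $N$ points.

## 3 Weighting schemes

### 3.1 Estimators and targets

**Definition 4** (*Weighting scheme*) A *weighting scheme* assigns to each nonempty sample $H$ a vector $w\in\mathbb R^H$ with $w(1)\ne0$. For local values $f$, its estimator is $\hat\mu=w(f)/w(1)$. We put $\hat\mu=0$ if $H$ is empty.

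A scheme may use $k$, $\Delta$ and the names of the nodes, but not the values $f$.

**Definition 5** (*Target*) For a nonnegative scheme, the *target* and the *population variance* of $f$ are
$$
\mu=\frac{\mathbb E\,w(f)}{\mathbb E\,w(1)},\qquad \sigma^2=\frac{\mathbb E\,w((f-\mu)^2)}{\mathbb E\,w(1)}.
$$
Whenever these are used, we assume that $H$ is nonempty with positive probability.

The target is the weighted mean obtained by pooling many independent networks from the same model. If $\mathbb E[f_e\mid H]=\mu_0$ for every $e\in H$, as under the assumption of Wang et al. (2013a), then $\mu=\mu_0$.

### 3.2 Two schemes that fail

*Equal weights.* Take $q$ disjoint triangles and one further node. With probability $1/2$ this node is adjacent to all others, and otherwise it is isolated. Let the pattern be a path with two edges, and let $f_e$ indicate that its ends are adjacent. Then $\mathbf s\ge q$, but the unweighted mean is either 1 or $O(1/q)$, with equal probability.

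Here the target itself is at fault. The unweighted target is $O(1/q)$ in this model. It is 1 in the model where the extra node is always isolated. Half of the time, the two models produce the same network.

*Optimal weights.* Take a path $v_0,\dots,v_{2q}$ and delete each of its two end nodes independently with probability $1/2$. Let the pattern be an edge. Let $f$ be 1 on the edges $v_{2i}v_{2i+1}$ and 0 on the others. When exactly one end is deleted, the unique optimal solution is the perfect matching of the remaining path.

Hence every optimal weighting gives $\hat\mu=1$ with probability at least $1/4$, and $\hat\mu=0$ with probability at least $1/4$. Its variance is at least $1/8$, although $\mathbf s\ge q-1$. The bound $\sigma^2/\mathbf s$ thus fails without the independence assumption, and we must give up exact optimality.

## 4 Related work

### 4.1 Fixed networks

The closest result is the variance bound of Wang et al. (2013a, Theorem 7). Wang et al. (2017) and Pelekis et al. (2017) prove exponential inequalities with sample size $\mathbf s$, improving in this setting on the chromatic bound of Janson (2004). Wang et al. (2017, 2018) derive learning guarantees.

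These results fix the set of examples and the weights before the properties are drawn. In our model one cannot reduce to that case by conditioning on $H$, because conditioning makes the properties dependent.

### 4.2 Random networks

For unweighted subgraph counts in graphon models there are limit theorems and resampling methods, under conditions on sparsity and on the graphon (Bickel et al. 2011; Bhattacharyya and Bickel 2015). Lin et al. (2020) use an Efron–Stein inequality to show that the node jackknife is conservative in expectation. The first example of Sect. 3.2 shows that unweighted means admit no general error bound in terms of support.

Changing the target by weighting is established practice for disjoint clusters of informative size (Williamson et al. 2003). We need such a weighting for arbitrary overlaps.

### 4.3 Stable optimization

Kasiviswanathan et al. (2013) use the fact that the *value* of a packing program is insensitive to deleting a node. We need a stable *solution*. Stability of solutions, often obtained by regularization, is studied by Varma and Yoshida (2021) and Kumabe and Yoshida (2023). Entropy-regularized matchings appear in Agrawal et al. (2018). Our bound concerns simultaneous changes of all node capacities, measured in Hellinger distance.

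Our tail bound uses the transportation method of Marton (1996) and Talagrand (1996). Lemma 2 is an elementary instance of the link between Poincaré and transport inequalities found by Bobkov et al. (2001). The lower bound was suggested by the logarithmic loss of smoothness for soft-max functions (Epasto et al. 2020). Its grid resembles constructions of Ruzsa–Szemerédi graphs (see Goel et al. 2012).

## 5 The stable weights

Fix $k$, $\Delta\ge3$ and $\varepsilon\in(0,1)$. All samples in this section have degrees at most $\Delta$. Put
$$
\gamma=\frac\varepsilon4,\qquad \alpha=\frac\gamma k,\qquad \beta=\frac{\ln\Delta}{\gamma},\qquad \lambda=\frac{\exp\beta}{\Delta},\qquad L^2=k+\frac\beta\gamma .
$$
The constant in our statistical bounds is
$$
K=\frac{22L^2}{\alpha}=\frac{88k}{\varepsilon}\Bigl(k+\frac{16\ln\Delta}{\varepsilon^2}\Bigr). \tag{1}
$$

### 5.1 Origin and definition

We replace the load constraints by the price function
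$$
\varphi(\rho)=\beta\gamma^{-2}(\rho-1+\gamma)_+^2 .
$$
It is nondecreasing and continuously differentiable, and it vanishes for $\rho\le1-\gamma$. Moreover $\varphi(1)=\beta$, and $\varphi'\le2\beta/\gamma$ on $[0,1]$.

**Definition 6** (*Capacity weights*) Let $r\in[0,\infty)^V$, and think of $r_v^2$ as the capacity of $v$. The vector $x=x[H,r]$ is zero on embeddings containing a node with $r_v=0$. On the other embeddings it solves
$$
x_e=\lambda\prod_{v\in e}r_v^2\exp\bigl(-\varphi(\rho_v)\bigr),\qquad \rho_v=\ell_v/r_v^2, \tag{2}
$$
where $\ell_v$ is the load under $x$.

**Lemma 1** *The vector $x[H,r]$ exists and is unique. It is continuously differentiable in $r$ on $(0,\infty)^V$. On $[0,1]^V$ it is continuous and satisfies $\ell_v\le r_v^2$ for all $v$.*

*Proof* Discard the nodes with $r_v=0$ and their embeddings. Let $\Phi(\rho)=\int_0^\rho\varphi$. The equations (2) are the stationarity conditions of
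$$
\sum_e x_e\Bigl(\ln\frac{x_e}{\lambda\prod_{v\in e}r_v^2}-1\Bigr)+\sum_v r_v^2\,\Phi(\ell_v/r_v^2). \tag{3}
$$
This function is strictly convex and coercive on the nonnegative orthant. Its minimizer is interior, because $y\ln y$ has slope $-\infty$ at zero. This gives existence and uniqueness. The Hessian is positive definite, so the implicit function theorem gives differentiability.

Let $r\in[0,1]^V$ and $r_v>0$. Summing (2) over $e\ni v$ gives
$$
\rho_v\le\Delta\lambda\exp(-\varphi(\rho_v))=\exp(\beta-\varphi(\rho_v)).
$$
The right side is below 1 if $\rho_v>1$. Hence $\rho_v\le1$.

Finally, let $r^{(j)}\to r$ in $[0,1]^V$. The vectors $x[H,r^{(j)}]$ are bounded. By the load bound, each limit point vanishes on embeddings containing a node with $r_v=0$. It satisfies (2) on the others, so it equals $x[H,r]$. $\square$

**Definition 7** (*Stable weights*) Let $\psi(u)=\min(1,u_+/\alpha)$. Let the $U_v$ be independent, uniform on $[0,1]$ and independent of $Z$, and put $r_v=\psi(U_v)$. The *stable weights* of $H$ are
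$$
w=\mathbb E_U\,x[H,r].
$$

### 5.2 An intuitive interpretation

The entropy term in (3) spreads weight over embeddings that are equally useful. The prices are soft, so a node can absorb part of a disturbance instead of passing all of it on, as happened along the path in Sect. 3.2.

The random capacities serve another purpose. Changing the property of a node is a discrete operation. We can carry it out by lowering the capacity of the node to zero, changing the property, and raising the capacity again. All intermediate capacities occur with positive density in Definition 7, so a bound on derivatives controls this operation.

### 5.3 Size and stability

**Theorem 1** *The stable weights are feasible, and $w(1)\ge(1-\varepsilon)\mathbf s(H)$.*

*Proof* Feasibility follows from Lemma 1 by averaging.

Fix $r\in(0,1]^V$, and write $x=x[H,r]$ and $\varphi_v=\varphi(\rho_v)$. Let $H_r$ consist of the embeddings all of whose nodes have $r_v=1$. For $e\in H_r$, the bound $x_e\le1$ and (2) give
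$$
\sum_{v\in e}\varphi_v\ge\ln\lambda=(1-\gamma)\beta.
$$
Summing these inequalities with optimal weights for $H_r$ yields $(1-\gamma)\beta\,\mathbf s(H_r)\le\sum_{v:r_v=1}\varphi_v$. If $r_v=1$ and $\varphi_v>0$, then $\ell_v\ge1-\gamma$. Therefore
$$
(1-\gamma)^2\beta\,\mathbf s(H_r)\le\sum_v\varphi_v\ell_v\le\sum_ex_e\ln\frac{\lambda}{x_e}=\beta\,x(1)+\sum_ex_e\ln\frac1{\Delta x_e},
$$
where the second inequality uses (2).

The last sum is at most $|H|/\Delta$, since $y\ln(1/y)\le1$. The constant vector $1/\Delta$ is feasible, so $|H|/\Delta\le\mathbf s(H)$. As $1/\beta\le\gamma$, we obtain
$$
x(1)\ge(1-\gamma)^2\mathbf s(H_r)-\gamma\,\mathbf s(H).
$$

Each embedding lies in $H_r$ with probability at least $1-k\alpha=1-\gamma$. Restricting an optimal solution for $H$ shows that $\mathbb E_U\mathbf s(H_r)\ge(1-\gamma)\mathbf s(H)$. The theorem follows from $(1-\gamma)^3-\gamma\ge1-4\gamma$. $\square$

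In particular, the variance bound of Wang et al. (2013a) applies to the stable weights under its own assumptions, and loses only a factor $1/(1-\varepsilon)$.

**Theorem 2** *At every $r\in(0,1]^V$, the derivative $\dot x$ of $x[H,r]$ in any direction $\dot r$ satisfies*
$$
\sum_e\frac{\dot x_e^2}{x_e}\le4L^2\|\dot r\|^2. \tag{4}
$$
*Consequently, for all $r,r'\in[0,1]^V$, with square roots taken coordinatewise,*
$$
\bigl\|\sqrt{x[H,r]}-\sqrt{x[H,r']}\bigr\|\le L\|r-r'\|. \tag{5}
$$

*Proof* Let $Q$ be the left side of (4), and put $q_v=\dot\ell_v/r_v$. Differentiating the logarithm of (2) gives
$$
\frac{\dot x_e}{x_e}=\sum_{v\in e}\frac1{r_v}\Bigl(2\dot r_v+\varphi'(\rho_v)(2\rho_v\dot r_v-q_v)\Bigr).
$$
Multiplying by $\dot x_e$ and summing over $e$, we get
$$
Q=2\sum_v\dot r_vq_v+\sum_v\varphi'(\rho_v)(2\rho_v\dot r_v-q_v)q_v. \tag{6}
$$

By Cauchy–Schwarz, $q_v^2\le\rho_v\sum_{e\ni v}\dot x_e^2/x_e$. Since $\rho_v\le1$, this gives $\|q\|^2\le kQ$. The first term of (6) is therefore at most
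$$
2\|\dot r\|\sqrt{kQ}\le Q/2+2k\|\dot r\|^2.
$$
In the second term, $(2\rho_v\dot r_v-q_v)q_v\le\rho_v^2\dot r_v^2\le\dot r_v^2$. That term is therefore at most $(2\beta/\gamma)\|\dot r\|^2$. Rearranging proves (4).

The derivative of $\sqrt x$ has squared norm $Q/4$. Integration along a segment proves (5) on $(0,1]^V$, and continuity extends it to $[0,1]^V$. $\square$

We will also use the following consequence of Definitions 3 and 6.

> **Locality.** If $r_v=0$ and $g$ is local, then $\sum_e x_e[H(Z),r]\,g_e(Z)$ does not depend on $Z_v$.

Indeed, the embeddings through $v$ are discarded, and the presence and values of the others do not depend on $Z_v$.

## 6 Statistical properties of the stable weights

In this section $w$ denotes the stable weights and $K$ is given by (1).

### 6.1 Bounding the variance

**Theorem 3** *In every $(k,\Delta)$-model, every square-integrable local family $g$ satisfies*
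$$
\operatorname{Var}w(g)\le\frac K5\,\mathbb E\,w(g^2). \tag{7}
$$
*Hence, for square-integrable local values $f$,*
$$
\mathbb E\bigl[\mathbf s^2(\hat\mu-\mu)^2\bigr]\le\frac{K\sigma^2\,\mathbb E\mathbf s}{5(1-\varepsilon)^2}. \tag{8}
$$
*If the values lie in $[0,1]$, then also*
$$
\mathbb E(\hat\mu-\mu)^2\le\frac{K}{(1-\varepsilon)\,\mathbb E\mathbf s}. \tag{9}
$$

*Proof* Write $x=x[H(Z),r]$ and $F(Z,r)=x(g)$. Then $w(g)=\mathbb E[F\mid Z]$, so $\operatorname{Var}w(g)\le\operatorname{Var}F$.

Let $F_v$ be obtained from $F$ by setting $r_v=0$. By locality it does not depend on $(Z_v,r_v)$. With all other variables fixed, Cauchy–Schwarz gives
$$
(F-F_v)^2\le\int_0^1\Bigl(\frac{\partial F}{\partial r_v}\Bigr)^2dr_v .
$$
The law of $r_v$ dominates $\alpha$ times Lebesgue measure on $[0,1]$. The Efron–Stein inequality thus gives $\operatorname{Var}F\le\alpha^{-1}\mathbb E\|\nabla_rF\|^2$.

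By Cauchy–Schwarz and (4), the derivative of $F$ in any direction satisfies $\dot F^2\le4L^2\|\dot r\|^2x(g^2)$. Hence $\|\nabla_rF\|^2\le4L^2x(g^2)$. Since $4L^2/\alpha\le K/5$, this proves (7).

Now take $g=f-\mu$. Then $w(g)=w(1)(\hat\mu-\mu)$ has mean zero, and (8) follows from $(1-\varepsilon)\mathbf s\le w(1)\le\mathbf s$.

For (9), let $N=\mathbb E\,w(1)$ and note that $\sigma^2\le1/4$. The event $w(1)\ge N/2$ contributes at most $4\,\mathbb E\,w(g)^2/N^2\le K/(5N)$. On its complement the squared error is at most 1. By (7) applied to the constant family 1 and Chebyshev's inequality, the complement has probability at most $4K/(5N)$. The total is at most $K/N$, and Theorem 1 finishes the proof. $\square$

### 6.2 Confidence intervals from the observed support

We next show that weighted counts have tails like those of Poisson counts, up to the factor $K$.

**Theorem 4** *In every $(k,\Delta)$-model, for every local $g$ with values in $[0,1]$ and every $t>0$,*
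$$
\mathbb P\Bigl(\bigl|\sqrt{w(g)}-\sqrt{\mathbb E\,w(g)}\bigr|\ge t\Bigr)\le2\exp(-t^2/K).
$$

The proof uses a cost under which a node can change its property only by passing through capacity zero:
$$
c\bigl((z,u),(z',u')\bigr)=\begin{cases}(\psi(u)-\psi(u'))^2&\text{if }z=z',\\ \psi(u)^2+\psi(u')^2&\text{otherwise.}\end{cases}
$$

**Lemma 2** *Let $\mathsf P$ be the product law of $(Z_v,U_v)_{v\in V}$, and let $\mathsf Q\ll\mathsf P$. There is a coupling of $X\sim\mathsf Q$ and $X'\sim\mathsf P$ with*
$$
\mathbb E\sum_vc(X_v,X'_v)\le\frac{11}{\alpha}\,\mathrm{KL}(\mathsf Q\|\mathsf P).
$$

*Proof* First let $V$ be a single node. Let $\pi$ be the law of its property and $p(z,u)$ the density of $\mathsf Q$ with respect to $\mathsf P$. For fixed $z$, put
$$
\tau=\int_0^1|p(z,u)-1|\,du,\qquad b=1-\int_0^1p(z,u)\,du\le\tau .
$$
The map $u\mapsto u'=1-\int_u^1p(z,y)\,dy$ sends $p(z,u)\,du$ to Lebesgue measure on $[b,1]$, and $|u-u'|\le\tau$.

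Couple $(z,u)$ with $(z,u')$ whenever $u'\ge0$. The remaining mass of $\mathsf Q$ has $u'<0$, and the remaining mass of $\mathsf P$ has $0\le u'<b$. Integrated over $z$, these masses are equal. Couple them by their normalized product. Such a pair costs at most the sum of the squares of its two $\psi$-values, and we charge each square to its own point.

In all three cases, the charge associated with $u'$ is at most $(\psi(u'+\tau)-\psi(u'-\tau))^2$. This holds because $\psi$ is nondecreasing and vanishes on $(-\infty,0]$. For fixed $z$, the three cases have disjoint ranges of $u'$, each carrying Lebesgue measure.

The function $u'\mapsto\psi(u'+\tau)-\psi(u'-\tau)$ has integral $2\tau$ over $\mathbb R$ and is at most $\min(1,2\tau/\alpha)$. The total charge for $z$ is therefore at most $(4/\alpha)\min(\tau,\tau^2)$.

On the other hand, $p\ln p-p+1\ge\kappa(|p-1|)$, where $\kappa(y)=y^2/(2+2y/3)$ is convex for $y\ge0$. Jensen's inequality gives
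$$
\mathrm{KL}(\mathsf Q\|\mathsf P)\ge\int\kappa(\tau)\,d\pi\ge\frac38\int\min(\tau,\tau^2)\,d\pi .
$$
Since $32/3\le11$, the lemma holds for one node.

For general $V$, generate the pairs $(X_v,X'_v)$ in order. At node $v$, apply the explicit coupling above to the conditional law of $X_v$ given the earlier coordinates of $X$, and to the $v$th factor of $\mathsf P$. The resulting marginals are $\mathsf Q$ and $\mathsf P$. By the chain rule, the expected conditional relative entropies sum to $\mathrm{KL}(\mathsf Q\|\mathsf P)$. $\square$

*Proof of Theorem 4* Let $Y(Z,r)=\sqrt{x(g)}$ with $x=x[H(Z),r]$. This is the norm of the vector $(\sqrt{g_ex_e})_e$. By (5), it is $L$-Lipschitz in $r$.

Consider two configurations $X=(Z,U)$ and $X'=(Z',U')$, with corresponding vectors $r$ and $r'$. Let $r''_v=r'_v$ if $Z_v=Z'_v$, and $r''_v=0$ otherwise. Locality gives $Y(Z,r'')=Y(Z',r'')$. Hence
$$
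\bigl(Y(Z,r)-Y(Z',r')\bigr)^2\le2L^2\bigl(\|r-r''\|^2+\|r''-r'\|^2\bigr)=2L^2\sum_vc(X_v,X'_v).
$$

Let $A$ be an event of positive probability, and apply Lemma 2 with $\mathsf Q=\mathsf P(\cdot\mid A)$. Its relative entropy is $\ln(1/\mathbb P(A))$. The triangle inequality for mean squares gives
$$
\Bigl|\sqrt{\mathbb E[Y^2\mid A]}-\sqrt{\mathbb EY^2}\Bigr|\le\sqrt{K\ln(1/\mathbb P(A))}. \tag{10}
$$

If $A$ depends only on $Z$, we may replace $Y^2$ by $w(g)=\mathbb E[Y^2\mid Z]$ in (10). Let $A$ be the event $\sqrt{w(g)}\ge\sqrt{\mathbb E\,w(g)}+t$. If it has positive probability, the left side of (10) is at least $t$, so $\mathbb P(A)\le\exp(-t^2/K)$. The same argument bounds the lower tail. $\square$

**Corollary 1** *Consider a $(k,\Delta)$-model, local values $f$ in $[0,1]$, and $\delta\in(0,1)$. With probability at least $1-\delta$, either $H$ is empty or*
$$
|\hat\mu-\mu|\le2\sqrt{\omega\,\hat\mu(1-\hat\mu)}+\omega, \tag{11}
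$$
*where $\omega=2K\ln(4/\delta)/((1-\varepsilon)\mathbf s)$.*

*Proof* Consider the plane vectors
$$
a=\bigl(\sqrt{w(1-f)},\sqrt{w(f)}\bigr),\qquad b=\bigl(\sqrt{\mathbb E\,w(1-f)},\sqrt{\mathbb E\,w(f)}\bigr).
$$
By Theorem 4, $\|a-b\|^2\le2K\ln(4/\delta)$ with probability at least $1-\delta$. Also $\|a\|^2=w(1)\ge(1-\varepsilon)\mathbf s$.

Let $\hat\zeta,\zeta\in[0,\pi/2]$ be the polar angles of $a$ and $b$, so that $\hat\mu=\sin^2\hat\zeta$ and $\mu=\sin^2\zeta$. The distance from $a$ to the line spanned by $b$ is at most $\|a-b\|$. Hence $|\sin(\zeta-\hat\zeta)|\le\sqrt\omega$, and
$$
|\mu-\hat\mu|=|\sin(\zeta-\hat\zeta)\sin(\zeta+\hat\zeta)|\le\sqrt\omega\,\bigl(\sin2\hat\zeta+\sqrt\omega\bigr).
$$
This is (11). $\square$

For binary values, $\hat\mu$ is the weighted confidence of a rule. The leading term of (11) has the form $\sqrt{\hat\mu(1-\hat\mu)/\mathbf s}$ that Wang et al. (2013a) obtained under their independence assumption, multiplied by a factor of order $\sqrt{\ln\Delta}$ for fixed $k$, $\varepsilon$ and $\delta$.

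### 6.3 Learning from one network

Let each candidate have a local instance $\xi_e$ and a local label $y_e\in\{0,1\}$. For a classifier $h$, let $f^h_e$ indicate that $h(\xi_e)\ne y_e$. The corresponding $\hat\mu(h)$ and $\mu(h)$ are the weighted training error and the weighted risk.

**Theorem 5** *Consider a $(k,\Delta)$-model, a countable class of measurable classifiers of VC dimension $d$, and $\delta\in(0,1)$. With probability at least $1-\delta$, either $H$ is empty or (11) holds for all $h$ simultaneously, with*
$$
\omega=\frac{18K\bigl(d\ln(2^k|\mathcal E|+1)+\ln(16/\delta)\bigr)}{(1-\varepsilon)\,\mathbf s}.
$$

*Proof* Let $g$ range over all $f^h$ and $1-f^h$. Write $Y_g(Z)=\sqrt{w(g)}$ and $c_g=\sqrt{\mathbb E\,w(g)}$. Put
$$
t^2=K\bigl(d\ln(2^k|\mathcal E|+1)+\ln(16/\delta)\bigr).
$$
Let $Z'$ be an independent copy of $Z$. For each fixed $g$, Theorem 4 gives $|Y_g(Z')-c_g|<t$ with probability at least $1/2$. Hence
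$$
\mathbb P\bigl(\exists g:|Y_g(Z)-c_g|\ge3t\bigr)\le2\,\mathbb P\bigl(\exists g:|Y_g(Z)-Y_g(Z')|\ge2t\bigr). \tag{12}
$$

Exchange $Z_v$ and $Z'_v$ according to independent fair coins. This preserves their joint law. Conditionally on the values before the exchange, both resulting configurations follow the same $(k,\Delta)$-model, in which each node chooses between two properties.

In this conditional model each candidate has at most $2^k$ possible instances. By the Sauer–Shelah lemma there are at most $2(2^k|\mathcal E|+1)^d$ distinct families $g$. For each of them, Theorem 4 places both values of $Y_g$ at distance less than $t$ from the same number, except with probability $4\exp(-t^2/K)$.

The right side of (12) is therefore at most $16(2^k|\mathcal E|+1)^d\exp(-t^2/K)=\delta$. We finish as in Corollary 1, now with $\|a-b\|^2\le18t^2$. $\square$

When these bounds hold, a minimizer of the weighted training error has excess risk at most $2(\sqrt\omega+\omega)$. A classifier without training errors has risk at most $\omega$.

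## 7 The logarithm is necessary

**Theorem 6** *There are constants $c>0$ and $\Delta_0$ such that the following holds for every weighting scheme.*

*(i) For all $\Delta\ge\Delta_0$ and all $s_0$, there are a $(2,\Delta)$-model with $\mathbb E\mathbf s\ge s_0$ and local values in $\{0,1\}$ for which*
$$
\operatorname{Var}\hat\mu\ge\frac{c\ln\Delta}{\mathbb E\mathbf s}.
$$

*(ii) For infinitely many $n$, there is a graph model with $n$ independent, identically distributed nodes for which the single-edge pattern has*
$$
\operatorname{Var}\hat\mu\ge\frac{c\ln n}{\ln\ln n\cdot\mathbb E\mathbf s}.
$$
*In this model, the presence and the binary value of an edge are fixed symmetric functions of the properties of its endpoints.*

Part (i) matches (9) up to a constant for fixed $k\ge2$ and $\varepsilon$. Because it bounds the variance, it holds for any choice of target.

We construct models indexed by the corners of a cube. Adjacent corners have similar node distributions, but every scheme must weight the edges very differently at some pair of adjacent corners.

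### 7.1 The construction

Let $R$ and $q$ be positive integers and put $m=256R^2$. For each $u\in\{-R,\dots,R\}^m$, take a left cluster and a right cluster, each with $4^m$ nodes. Join the left cluster $u$ completely to the right cluster $u'$ if $u'-u\in\{-1,1\}^m$, and call $u'-u$ the *direction* of these edges. The *host graph* consists of $q$ disjoint copies of this graph. Its degrees are at most $8^m$.

Define
$$
T(y)=(1-|y|/R)_+,\qquad \Pi(u)=\prod_{i=1}^mT(u_i),\qquad \chi(y)=(1-4|y|)_+,
$$
and
$$
W=\sum_{y\in\mathbb Z}T(y)^2=\frac{2R^2+1}{3R}\ge\frac{2R}3,\qquad N=q\,4^mW^m .
$$
For $\theta\in\{-1,1\}^m$ and a node $v$ in a cluster $u$, let
$$
A_\theta(v)=\begin{cases}\chi(\langle u,\theta\rangle/m)\,\Pi(u)&\text{on the left},\\ \chi(\langle u,\theta\rangle/m-1)\,\Pi(u-\theta)&\text{on the right}.\end{cases}
$$

A vector $A$ with entries in $[0,1]$ defines a model. Each host node $v$ is active independently with probability $p(v)=A(v)^2/2$, and $H$ consists of the host edges with two active ends.

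**Lemma 3** *The construction has the following properties.*

*(a) In the model $A_\theta$, every edge that can occur has a direction $z$ with $\langle z,\theta\rangle>m/2$. Moreover, $H$ is nonempty with probability at least $1/2$.*

*(b) If $\theta$ and $\theta'$ differ in one coordinate, then $\|A_\theta-A_{\theta'}\|^2\le10^4N/m$.*

*(c) If $A\ge A_\theta/2$ for some $\theta$, then $\mathbb E\mathbf s\ge c_1N$ in the model $A$, where $c_1>0$ is an absolute constant.*

*Proof* (a) An active left node has $\langle u,\theta\rangle<m/4$, and an active right node has $\langle u',\theta\rangle>3m/4$. This gives the first claim. The left cluster $0$ and the right cluster $\theta$ are completely joined, and each of their nodes is active with probability $1/2$. This gives the second.

(b) Let $i$ be the changed coordinate. Each factor $\chi$ changes by at most $8R/m$. The left nodes therefore contribute at most $64NR^2/m^2$.

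On the right, the factor $T(u_i-\theta_i)$ also changes, by at most $2/R$ for each of at most $3R$ values of $u_i$. The sum of these squared changes is at most $12/R\le18W/R^2$. The right nodes thus contribute at most $2N(64R^2/m^2+18/R^2)$. With $m=256R^2$, the total is less than $10^4N/m$.

(c) Give $y\in\mathbb Z^m$ the probability $\Pi(y)^2/W^m$. Its coordinates are independent, centered and bounded by $R$. Call $y$ *good* if $|\langle y,\theta\rangle|\le m/8$ and $\Pi(y)^2\ge4^{-m}$.

By Chebyshev's inequality, the first condition fails with probability at most $64R^2/m=1/4$. The second fails with probability at most $(2R)^m4^{-m}/W^m\le(3/4)^m\le1/4$. Hence
$$
\sum_{y\text{ good}}\Pi(y)^2\ge W^m/2 .
$$

For good $y$, the left cluster $y$ and the right cluster $y+\theta$ are completely joined, and $A\ge\Pi(y)/4$ on both. Their numbers of active nodes are independent binomial variables with means at least
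$$
M_y=4^m\Pi(y)^2/32\ge1/32.
$$
A binomial variable satisfies $\mathbb EB^2\le(\mathbb EB)^2+\mathbb EB$. By Paley–Zygmund, both numbers are at least $M_y/2$ with probability at least $132^{-2}$. In that case the two clusters contain a matching of size at least $M_y/2$.

These pairs of clusters are disjoint. Summing over good $y$ and over the $q$ copies proves (c). $\square$

### 7.2 Proof of Theorem 6

(i) Choose the largest $R$ with $8^m\le\Delta$. For large $\Delta$, this makes $m$ at least a constant multiple of $\ln\Delta$. Choose $q$ so that $c_1N\ge s_0$.

Normalize the scheme so that $w(1)=1$ on nonempty samples, and give absent edges weight zero. Let $\nu_\theta(e)$ be the expected weight of the host edge $e$ in the model $A_\theta$. By Lemma 3(a), $\|\nu_\theta\|_1\ge1/2$.

Write $\operatorname{av}$ for the average over $\theta\in\{-1,1\}^m$, and $\theta^i$ for $\theta$ with coordinate $i$ reversed. If $e$ has direction $z$, then $\nu_\theta(e)=0$ unless $\langle z,\theta\rangle>m/2$. Therefore
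$$
\begin{aligned}
\frac m2\operatorname{av}|\nu_\theta(e)|&\le\sum_i\operatorname{av}\bigl[z_i\theta_i|\nu_\theta(e)|\bigr]\\
&=\frac12\sum_i\operatorname{av}\bigl[z_i\theta_i\bigl(|\nu_\theta(e)|-|\nu_{\theta^i}(e)|\bigr)\bigr]\\
&\le\frac12\sum_i\operatorname{av}|\nu_\theta(e)-\nu_{\theta^i}(e)| .
\end{aligned}
$$
Summing over $e$ shows that some adjacent corners $\theta,\theta'$ satisfy $\|\nu_\theta-\nu_{\theta'}\|_1\ge1/2$. Taking either the positive or the negative coordinates of this difference, we find a set $F$ of host edges with
$$
\Bigl|\sum_{e\in F}\bigl(\nu_\theta(e)-\nu_{\theta'}(e)\bigr)\Bigr|\ge\frac14 .
$$
Let $f$ be the indicator of $F$.

Consider the models $A_t=(1-t)A_\theta+tA_{\theta'}$ for $t\in[0,1]$. The function $t\mapsto\mathbb E_t\hat\mu$ is a polynomial whose values at 0 and 1 differ by at least $1/4$. Hence $|\frac d{dt}\mathbb E_t\hat\mu|\ge1/4$ at some $t\in(0,1)$.

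Ignoring nodes that are never active, and using $p_t\le1/2$, the Fisher information satisfies
$$
\mathcal I(t)=\sum_v\frac{\dot p_t(v)^2}{p_t(v)(1-p_t(v))}\le2\sum_v\frac{\dot p_t(v)^2}{p_t(v)}=4\|A_\theta-A_{\theta'}\|^2 . \tag{13}
$$
The Cramér–Rao inequality and Lemma 3(b) give
$$
\operatorname{Var}_t\hat\mu\ge\frac{m}{64\cdot10^4\,N}.
$$
Finally, $A_t$ dominates $A_\theta/2$ or $A_{\theta'}/2$. Lemma 3(c) gives $\mathbb E_t\mathbf s\ge c_1N$, which proves (i).

(ii) Take $q=1$, and let $n=2\cdot4^m(2R+1)^m$ be the number of host nodes. Draw $n$ independent nodes. Each has as its *type* the host node $v$ with probability $p(v)/n$, and a dummy type with the remaining probability. Join two nodes if their types are adjacent in the host graph.

Let $\nu_\theta(e)$ now be the expected total weight of the edges of type $e$. We check the three ingredients of the proof above.

- Lemma 3(a) holds for the same reasons. Each of the two distinguished clusters is missed with probability at most $\exp(-4^m/2)$.
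- Lemma 3(c) holds with a smaller constant. Count left types only among the first $n/2$ nodes and right types only among the others. The two counts for a good $y$ are then independent binomial variables with means at least $M_y/2$.
- The final bound in (13) holds. With $S=\sum_vp_t(v)\le n/2$, the Fisher information is $\sum_v\dot p_t(v)^2/p_t(v)+\dot S^2/(n-S)$. By Cauchy–Schwarz, the second term is at most the first.

Thus $\operatorname{Var}\hat\mu$ is at least a constant times $m/\mathbb E\mathbf s$ in one of these models. Since $m\le\ln n=O(m\ln m)$, we have $m=\Omega(\ln n/\ln\ln n)$. $\square$

## 8 Implementation

The average in Definition 7 need not be computed in order to obtain a confidence interval. One can draw $r$ once and minimize the convex function (3). It has one variable per embedding and the same incidence structure as the linear program for $\mathbf s$.

The resulting weights $x$ are feasible, and their expected total is at least $(1-\varepsilon)\mathbf s$. Inequality (10) holds for events depending on both $Z$ and $U$, so Theorem 4 also holds for $x(g)$. Corollary 1 then holds for the estimator $x(f)/x(1)$, with the same target $\mu$ and with $x(1)$ in place of $(1-\varepsilon)\mathbf s$.

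We have not optimized the constant in (1). It is too large to give informative intervals at the supports reported by Wang et al. (2013a).

## 9 Conclusions

We have studied the statistical power of a pattern whose embeddings are selected by the properties of their own nodes. For independent node properties and a fixed pattern size, the support $\mathbf s$ remains a valid sample size for weighted means after division by a factor of order $\ln\Delta$. In the worst case, no weighting that ignores the values can avoid this factor. For graphs with $n$ identically distributed nodes and the single-edge pattern, the worst-case loss is $O(\ln n)$, and it is $\Omega(\ln n/\ln\ln n)$ for infinitely many $n$.

Several questions remain. We do not know the best dependence on $k$ and $\varepsilon$, or whether $\Delta$ can be replaced by the observed ratio $|H|/\mathbf s$. Our model also excludes networks in which an edge depends on nodes other than its endpoints, such as preferential attachment graphs.

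## References

- Agrawal S, Zadimoghaddam M, Mirrokni V (2018) Proportional allocation: simple, distributed, and diverse matching with high entropy. In: Proceedings of ICML'18
- Bhattacharyya S, Bickel PJ (2015) Subsampling bootstrap of count features of networks. *Ann Stat* 43:2384–2411
- Bickel PJ, Chen A, Levina E (2011) The method of moments and degree distributions for network models. *Ann Stat* 39:2280–2301
- Bobkov SG, Gentil I, Ledoux M (2001) Hypercontractivity of Hamilton–Jacobi equations. *J Math Pures Appl* 80:669–696
- Boucheron S, Lugosi G, Massart P (2013) *Concentration inequalities*. Oxford University Press, Oxford
- Calders T, Ramon J, Van Dyck D (2011) All normalized anti-monotonic overlap graph measures are bounded. *Data Min Knowl Discov* 23:503–548
- Epasto A, Mahdian M, Mirrokni V, Zampetakis M (2020) Optimal approximation–smoothness tradeoffs for soft-max functions. In: Proceedings of NeurIPS'20
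- Goel A, Kapralov M, Khanna S (2012) On the communication and streaming complexity of maximum bipartite matching. In: Proceedings of SODA'12
- Janson S (2004) Large deviations for sums of partly dependent random variables. *Random Struct Algorithms* 24:234–248
- Kasiviswanathan SP, Nissim K, Raskhodnikova S, Smith A (2013) Analyzing graphs with node differential privacy. In: Proceedings of TCC'13
- Kumabe S, Yoshida Y (2023) Lipschitz continuous algorithms for graph problems. In: Proceedings of FOCS'23
- Lin Q, Lunde R, Sarkar P (2020) On the theoretical properties of the network jackknife. In: Proceedings of ICML'20
- Marton K (1996) Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Ann Probab* 24:857–866
- Pelekis C, Ramon J, Wang Y (2017) Hölder-type inequalities and their applications to concentration and correlation bounds. *Indag Math* 28. arXiv:1511.07204
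- Talagrand M (1996) Transportation cost for Gaussian and other product measures. *Geom Funct Anal* 6:587–600
- Vanetik N, Gudes E, Shimony SE (2002) Computing frequent graph patterns from semistructured data. In: Proceedings of ICDM'02, pp 458–465
- Varma N, Yoshida Y (2021) Average sensitivity of graph algorithms. In: Proceedings of SODA'21
- Wang Y, Ramon J, Fannes T (2013a) An efficiently computable subgraph pattern support measure: counting independent observations. *Data Min Knowl Discov* 27:444–477
- Wang Y, Ramon J, Guo ZC (2013b) Learning from networked examples in a k-partite graph. arXiv:1306.0393
- Wang Y, Guo ZC, Ramon J (2017) Learning from networked examples. In: Proceedings of ALT'17. arXiv:1405.2600
- Wang Y, Wang Y, Liu X, Pu J (2018) On the ERM principle with networked data. In: Proceedings of AAAI'18. arXiv:1711.04297
- Williamson JM, Datta S, Satten GA (2003) Marginal analyses of clustered data when cluster size is informative. *Biometrics* 59:36–42
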